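\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ARE}{ARE}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\pf}[1]{\bigskip\noindent\textsc{Proof of #1.}\par\nopagebreak}

\begin{document}
\title{Sharp Asymptotic Limits on the Gain over the Empirical Distribution Function for Band-Limited Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
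When iid data have a characteristic function that vanishes outside a known interval $[-b,b]$, flat-top kernel estimators can improve on the empirical distribution function to first order. We study how large the asymptotic relative efficiency of the best estimator, in the local minimax sense, can be. At a quantile of fixed level $q$, its supremum over densities with standard deviation at most $\sigma$ is asymptotic to $\log^2(b\sigma)/(\pi^4q(1-q))$ as $b\sigma\to\infty$. The gain is therefore unbounded, although at each level it is bounded for the usual zero-bias flat-top estimators. Under two integrated losses the gain is bounded by absolute constants. For Cram\'er--von Mises loss its supremum tends to $4$ as $\|f\|_\infty/b\to0$. For integrated squared error and densities with a finite mean, its supremum tends to $2$ as $b\int F(1-F)\to\infty$. In both limits the gain of the usual kernel estimators disappears.
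\end{abstract}

\section{Introduction}

We study the estimation of a cumulative distribution function (CDF) $F$ from an iid sample of size $n$ when the density $f$ is band-limited. For most classes of smooth densities, smoothing improves the empirical distribution function (EDF) only in the second-order term of the mean square error (MSE). This is so even for the analytic classes treated by Golubev and Levit \cite{GL}. The number of observations saved, which is the deficiency of Hodges and Lehmann \cite{HL}, is then $o(n)$.

Berg and Politis \cite{BP} found an exception. Their Assumption $C$ states that the characteristic function vanishes outside $[-b,b]$. A flat-top kernel with a fixed bandwidth is then unbiased, the deficiency can be proportional to $n$, and the asymptotic relative efficiency (ARE) can exceed one. Chac\'on, Monfort and Tenreiro \cite{CMT}, building on Abdous \cite{Ab}, computed the corresponding reduction in mean integrated squared error (MISE) exactly; for the sinc kernel it is $1/(\pi bn)$. These results concern particular estimators, and the relative gain fades when the distribution is spread over a range much longer than $1/b$. Likelihood methods for band-limited densities \cite{ACS,AA} have been aimed at the density itself. We know of no earlier result on how large a gain for the CDF Assumption $C$ can provide.

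The question has two parts. For a given density one must find the best estimator, and then one must find the most favorable density. The first part is a tangent space calculation of a standard kind \cite{BKRW}, carried out in Section \ref{sec:est}. The second part is the subject of the paper.

Section \ref{sec:point} shows that the best ARE at a fixed quantile is finite for every density but unbounded over the class. Its supremum grows like the squared logarithm of $b$ times the standard deviation, and we find the constant. Along any sequence of densities for which the best ARE at that quantile tends to infinity, the ARE of the zero-bias estimators of \cite{BP} tends to one. Section \ref{sec:int} shows that very large gains cannot occur at all points together. For widely spread distributions, the sharp limit is a factor of $4$ in Cram\'er--von Mises risk and a factor of $2$ in MISE. Limitations are discussed in the last section, and the proofs are in the appendix.

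\section{Estimation with Unrestricted Flat-Top Kernels}
\label{sec:est}

Let $\cC_b$ be the set of continuous densities on $\R$ whose characteristic function vanishes for $|s|\ge b$. We observe $X_1,\dots,X_n$ drawn independently from $f\in\cC_b$, and only $b$ is known. For a kernel $K$, put $\kappa(s)=\int e^{isx}K(x)\,dx$ and $\bar K(x)=\int_{-\infty}^xK$. With the bandwidth absorbed into $K$, the kernel estimator is
\begin{equation}\label{eq:est}
\hat F_K(t)=\frac1n\sum_{j=1}^n\bar K(t-X_j).
\end{equation}
Let $\cK_b$ be the set of real Schwartz kernels with $\kappa=1$ on $[-b,b]$. Each makes \eqref{eq:est} unbiased on $\cC_b$, since $K\star f=f$. Unlike \cite{BP}, we require neither symmetry nor $|\kappa|\le1$, and we let the kernel depend on $t$. Define
\[
V(f,t)=\inf_{K\in\cK_b}\var_f\bar K(t-X).
\]
The following proposition identifies $V$ as the best asymptotic variance among all estimators. In it $F_g$ denotes the CDF of $g$.

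\begin{proposition}\label{prop}
For every $f\in\cC_b$ and every finite measure $\mu$ on $\R$,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{g\in\cC_b,\ \|g-f\|_1<\delta}
n\int\E_g\big(T_n(t)-F_g(t)\big)^2\,d\mu(t)=\int V(f,t)\,d\mu(t),
\]
where $T_n$ ranges over all estimators. Moreover, there is one sequence of estimators, unbiased on $\cC_b$, whose MSE at $t$ is $(V(f,t)+o(1))/n$ for every $f\in\cC_b$ and every $t$.
\end{proposition}

The best attainable efficiencies relative to the EDF are therefore
\[
\ARE_t(f)=\frac{F(t)(1-F(t))}{V(f,t)},\quad
\ARE_{\rm CvM}(f)=\frac{1/6}{\int V(f,t)\,dF(t)},\quad
\ARE_{\rm MISE}(f)=\frac{\Delta(f)}{\int V(f,t)\,dt}.
\]
The last is defined when $\Delta(f)=\int F(1-F)\,dt$ is finite, that is, when $f$ has a finite mean. For it, Proposition \ref{prop} is applied to Lebesgue measure on a long interval, and the EDF is used outside that interval. In each case the deficiency of the EDF is asymptotically $(\ARE-1)n$.

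These ratios are unchanged by rescaling the data, so in all constructions and proofs we take $b=2$. We use the unitary transform $\hat\chi(\xi)=(2\pi)^{-1/2}\int e^{-ix\xi}\chi(x)\,dx$ and call the support of $\hat\chi$ the spectrum of $\chi$. Unmarked norms and inner products are those of $L^2(dx)$. Let $P$, $P_+$ and $P_-$ be the projections onto the frequencies in $[-1,1]$, $(1,\infty)$ and $(-\infty,-1)$, and let $\PW$ be the range of $P$.

By the Fej\'er--Riesz--Akhiezer theorem \cite[\S7.5]{Boas}, every $f\in\cC_2$ equals $|\psi|^2$ for some $\psi\in\PW$ whose entire extension has no zeros in the open upper half-plane. After multiplication by an exponential $e^{icx}$, its spectrum contains $-1$. We call a function $\psi$ with these properties an \emph{outer factor} of $f$. Write $H_t=1_{(-\infty,t]}$ and $D_t=H_t-F(t)$, and for $\chi\in\PW$ put
\[
\gamma_\pm(\chi;t)=\|P_\pm(H_t\chi)\|^2 .
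\]

\begin{lemma}\label{lem:V}
Let $\psi$ be an outer factor of $f\in\cC_2$. Then $V(f,t)=F(t)(1-F(t))-2\gamma_+(\psi;t)$, and
\begin{equation}\label{eq:v}
V(f,t)\ge v(t):=\|P(D_t\psi)\|^2=F(t)(1-F(t))-\gamma_+(\psi;t)-\gamma_-(\psi;t).
\end{equation}
Equality holds in \eqref{eq:v} when $\psi$ is real. Also $v(t)\ge f(t)^2/4$.
\end{lemma}

The quantity $v(t)$ is the variance of the operator $PH_tP$ in the state $\psi$. The inequality in \eqref{eq:v} is thus an instance of the quantum Cram\'er--Rao bound for an expectation; see Tsang, Albarelli and Datta \cite{TAD}. Real-valued factors with only real zeros are important here because they attain it.

\section{Efficiency at a Point}
\label{sec:point}

By translation we may take $t=0$. In the frequency domain $PH_0P$ is essentially the finite Hilbert transform, which was diagonalized by Koppelman and Pincus \cite{KP}. We use their result in the following form. Put $\xi=\tanh(u/2)$ and
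\begin{equation}\label{eq:W}
W(u)=\frac{\hat\psi(\xi)}{\sqrt2\cosh(u/2)},\qquad \vartheta(\lambda)=\frac{1+\tanh\pi\lambda}{2}.
\end{equation}
The map $\psi\mapsto W$ is unitary from $\PW$ onto $L^2(\R)$, and $\vartheta'=2\pi\vartheta(1-\vartheta)$.

\begin{lemma}\label{lem:diag}
For any unit vector $\psi\in\PW$ and $f=|\psi|^2$,
\[
F(0)=\int\vartheta(\lambda)|\hat W(\lambda)|^2\,d\lambda,\qquad
\|P(D_0\psi)\|^2=\int\big(\vartheta(\lambda)-F(0)\big)^2|\hat W(\lambda)|^2\,d\lambda .
\]
\end{lemma}

Since $\vartheta$ is strictly increasing, $V(f,t)$ is always positive, so $\ARE_t(f)$ is finite.

As an example, take the Fej\'er density $f(x)=\sin^2x/(\pi x^2)$. Its outer factor is real, $W(u)=\frac12\sech(u/2)$, and $|\hat W|^2=\vartheta'$. Hence $V(f,0)=1/12$, the variance of a uniform variable, and the best ARE at the median is exactly $3$. The sinc kernel with cutoff $b$ has ARE about $1.35$ there, because $n$ times its variance is
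\[
\frac1{2\pi^2}\int_0^1\!\!\int_0^1\frac{2\min(s,s')-(s+s'-1)_+}{ss'}\,ds\,ds'=\frac1{12}+\frac1{\pi^2}.
\]

In general a small variance requires $\hat W$ to be concentrated, while a moment condition on $f$ confines $W$ to an interval of logarithmic length. This conflict leads to the main result.

\begin{theorem}\label{thm:point}
Fix $q\in(0,1)$. As $b\sigma\to\infty$,
\[
\sup\big\{\ARE_t(f):\ f\in\cC_b,\ \var_fX\le\sigma^2,\ F(t)=q\big\}
=(1+o(1))\,\frac{\log^2(b\sigma)}{\pi^4\,q(1-q)} .
\]
\end{theorem}

The densities that attain the constant come from \eqref{eq:W}, with $W$ a smoothed and modulated arch of a cosine. The main difficulty is to prove that the resulting $\psi$ has only real zeros.

We next compare this with the usual estimators. Call \eqref{eq:est} a \emph{bounded flat-top estimator} if $\kappa=1$ on $[-b,b]$, $\kappa(-s)=\overline{\kappa(s)}$ and $|\kappa|\le1$. Here $K$ need not be integrable: $\bar K-1_{[0,\infty)}$ is defined as the $L^2$ function $r$ with $\int e^{isx}r(x)\,dx=(1-\kappa(s))/(is)$. This covers the sinc estimator of \cite{CMT} and the estimators of \cite{BP} at every bandwidth for which the flat top contains $[-b,b]$. Put
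\[
\rho(f)=\|f\|_\infty/b .
\]

\begin{theorem}\label{thm:bounded}
Let $f\in\cC_b$ and $F(t)=q\in(0,1)$.
\begin{enumerate}
\item[(i)] Every bounded flat-top estimator satisfies
\[
\Big|\big(n\var\hat F_K(t)\big)^{1/2}-\big(q(1-q)\big)^{1/2}\Big|\le2\big(\rho(f)/\pi\big)^{1/2}.
\]
\item[(ii)] If $\ARE_t(f)\to\infty$ along a sequence with $q$ fixed, then $\rho(f)\to0$. The efficiency of bounded flat-top estimators relative to the EDF then tends to one, uniformly in the kernel.
\item[(iii)] The efficiency of a bounded flat-top estimator relative to the EDF at $t$ is at most a constant that depends only on $q$.
\end{enumerate}
\end{theorem}

The condition $|\kappa|\le1$ in the definition of a flat-top function is therefore what prevents an unbounded gain at a fixed quantile.

\section{Efficiency under Integrated Loss}
\label{sec:int}

The densities of Theorem \ref{thm:point} are adapted to one point $t$. The next two theorems limit the gain when the loss is averaged over $t$.

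\begin{theorem}\label{thm:cvm}
For every $f\in\cC_b$,
\[
\int V(f,t)\,dF(t)\ge\frac16-\Big(\frac1{\sqrt8}+2\sqrt{\rho(f)}\Big)^2 .
\]
Furthermore, $\ARE_{\rm CvM}$ is bounded on $\cC_b$ by an absolute constant, and
\[
\lim_{\varepsilon\downarrow0}\ \sup\{\ARE_{\rm CvM}(f):f\in\cC_b,\ \rho(f)\le\varepsilon\}=4 .
\]
\end{theorem}

\begin{theorem}\label{thm:mise}
For every $f\in\cC_b$ with a finite mean,
\[
\int V(f,t)\,dt\ge\frac{\Delta(f)}2-\frac1b\qquad\text{and}\qquad\ARE_{\rm MISE}(f)\le30 .
\]
Furthermore,
\[
\lim_{y\to\infty}\ \sup\{\ARE_{\rm MISE}(f):f\in\cC_b,\ y\le b\Delta(f)<\infty\}=2 .
\]
\end{theorem}

Both limits are attained within the family of Bessel densities
\begin{equation}\label{eq:bessel}
f_\nu(x)\propto\big(J_\nu(|x|)/|x|^\nu\big)^2,\qquad\nu>0,
\end{equation}
which belong to $\cC_2$. The factor $4$ arises as $\nu\downarrow0$, and the factor $2$ as $\nu\downarrow1/2$.

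The usual estimators gain nothing in these limits. By Theorem \ref{thm:bounded}(i), the Cram\'er--von Mises efficiency of a bounded flat-top estimator tends to one as $\rho(f)\to0$. By the formula in \cite{CMT}, a single flat-top kernel used at all $t$ reduces the MISE $\Delta(f)/n$ of the EDF by $(2\pi n)^{-1}\int(1-|\kappa(s)|^2)s^{-2}\,ds\le1/(\pi bn)$. This is relatively negligible as $b\Delta(f)\to\infty$.

\section{Discussion and Conclusions}

Assumption $C$ can be worth much more than the usual kernel estimators suggest. At one quantile it can replace any fixed multiple of the sample, but a large efficiency $A$ requires $b\sigma\ge\exp\{(\pi^2+o(1))\sqrt{q(1-q)A}\}$. Under the two integrated losses it is worth only a bounded multiple. All the lower bounds on the risk remain valid under independent right censoring with a fixed censoring distribution, since censored data can be simulated from complete data.

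The results have three limitations. First, $n$ tends to infinity before the density varies, and we do not determine the sample size at which the gains appear. Second, our extremal densities oscillate and have infinitely many real zeros. They mark the limit of what the assumption allows and are not proposed as models for data. Third, $4$ and $2$ are limits for widely spread distributions. The suprema of the two integrated efficiencies over the whole class are shown to be finite, but their values remain open.

\appendix
\section{Technical Proofs}

Throughout, $b=2$, and $C$ denotes a constant that may change from line to line.

\pf{Lemma \ref{lem:V}}

The function $e^{ix}\psi$ belongs to the Hardy space $H^2$ of the upper half-plane. It has no zeros there, it is analytic across $\R$, and its spectrum contains $0$. Its inner factor is therefore constant. By the Beurling--Lax theorem \cite{Lax}, the functions $e^{isx}\psi$, $s\ge2$, span a dense subspace of the range of $P_+$. It follows that
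\begin{equation}\label{eq:dense}
\{p\psi:\ p\text{ Schwartz with spectrum in }[2,\infty)\}\ \text{ is dense in the range of }P_+ .
\end{equation}

We work in the real Hilbert space $L^2(f)$. Let $\cN$ be the closure of the set of functions $2\re p$ with $p$ as in \eqref{eq:dense}, and let $\cS=\{2\re(\chi/\psi):\chi\in\PW\}$. The product $\chi\bar\psi$ lies in $L^1\cap L^2$ and has spectrum in $[-2,2]$. Hence every real $r\in L^2(dx)$ with $\hat r=0$ on $[-2,2]$ is orthogonal to $\cS$ in $L^2(f)$. In particular $\cN\perp\cS$.

Suppose $s\in L^2(f)$ is orthogonal to both spaces. Orthogonality to $\cS$ gives $P(s\psi)=0$, and orthogonality to $\cN$ gives $P_+(s\psi)=0$ by \eqref{eq:dense}. The integrable function $sf=(s\psi)\bar\psi$ then has spectrum in $(-\infty,0]$. It is real, so it vanishes. Thus $\cN=\cS^\perp$.

For $K\in\cK_2$, and also for any bounded flat-top estimator, $r=\bar K(t-\cdot)-H_t$ is a function of the kind just described. So $r\in\cN$, and $\var_f\bar K(t-X)=\|D_t+r\|_{L^2(f)}^2$. If $K\in\cK_2$, adding $2\re p$ to $\bar K(t-\cdot)$ corresponds to another kernel in $\cK_2$. Consequently
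\begin{equation}\label{eq:proj}
V(f,t)=\operatorname{dist}(D_t,\cN)^2=\|\text{projection of }D_t\text{ on }\overline{\cS}\,\|_{L^2(f)}^2,
\end{equation}
and every bounded flat-top estimator has variance at least $V(f,t)/n$.

Since $\int p^2f=0$,
\[
\|D_t-2\re p\|_{L^2(f)}^2=F(t)(1-F(t))-4\re\langle P_+(H_t\psi),p\psi\rangle+2\|p\psi\|^2 .
\]
By \eqref{eq:dense}, the infimum over $p$ is $F(t)(1-F(t))-2\gamma_+(\psi;t)$.

Now take $\chi=P(D_t\psi)$ and $s=2\re(\chi/\psi)$. Then $\int D_tsf=2\|\chi\|^2$ and $\int s^2f\le4\|\chi\|^2$, so \eqref{eq:proj} gives $V(f,t)\ge v(t)$. The second expression for $v$ in \eqref{eq:v} is Pythagoras' theorem. If $\psi$ is real, then $\gamma_+=\gamma_-$ and $V=v$. Finally, $\psi'\in\PW$, $\|\psi'\|\le1$ and $\re\langle\psi,\psi'\rangle=0$. Hence
\[
f(t)=2\re\langle H_t\psi,\psi'\rangle=2\re\langle P(D_t\psi),\psi'\rangle\le2\sqrt{v(t)}.
\]

\pf{Proposition \ref{prop}}

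The space $\cS$ contains the constants. Choose $\chi_j\in\PW$ so that $1$ and the functions $s_j=2\re(\chi_j/\psi)$ form an orthonormal basis of $\overline\cS$. For $\tau$ near $0$ in $\R^d$, let $f_\tau\in\cC_2$ be proportional to $|\psi+\sum_{j\le d}\tau_j\chi_j|^2$. This model has scores $s_1,\dots,s_d$ at $0$. Its information matrix $I(\tau)$ tends to the identity as $\tau\to0$, by dominated convergence and because $\psi\ne0$ almost everywhere. Also $\nabla F_\tau(t)\to c(t)$, where $c_j(t)=\int D_ts_jf$.

Take a smooth prior with finite information matrix $I_0$, supported in a cube so small that $\|f_\tau-f\|_1<\delta$ on it. When $c=c(t)\ne0$, the van Trees inequality \cite{GiL} in the direction $c$ bounds the Bayes risk at $t$ from below by
\[
\frac{\big(\E\,c^\top\nabla F_\tau(t)\big)^2}{n\E\,c^\top I(\tau)c+c^\top I_0c},
\]
where the expectations are over the prior. The prior is the same for all $t$. Integrate against $\mu$, let $n\to\infty$, and shrink the cube. Fatou's lemma gives the lower bound $\int|c(t)|^2d\mu$. By \eqref{eq:proj}, this increases to $\int V\,d\mu$ as $d\to\infty$.

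For the upper bound, let $K_1,K_2,\dots$ be $L^1$-dense in $\cK_2$. At each $t$, use the kernel among $K_1,\dots,K_k$ with the least variance under $f$. This estimator is unbiased on $\cC_2$, and $n$ times its variance changes by at most $C_k\|g-f\|_1$ when $f$ is replaced by $g$. Let $\delta\to0$ and then $k\to\infty$.

For the last assertion, select among $K_1,\dots,K_{k_n}$ by the sample variances of $\bar K_j(t-X_i)$ over the first $\lfloor\sqrt n\rfloor$ observations, and apply the selected kernel to the remaining ones. This estimator is unbiased. If $k_n\to\infty$ slowly enough, the expected absolute errors of the $k_n$ sample variances have a sum tending to zero, uniformly in $f$ and $t$. So $n$ times the MSE tends to $V(f,t)$.

\pf{Lemma \ref{lem:diag}}

For $\chi\in\PW$,
\begin{equation}\label{eq:hilbert}
\widehat{H_t\chi}(\eta)=\frac{\hat\chi(\eta)}2+\frac1{2\pi i}\,\mathrm{p.v.}\!\int_{-1}^1\frac{e^{it(\xi-\eta)}\hat\chi(\xi)}{\xi-\eta}\,d\xi .
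\end{equation}
Take $t=0$ and use $\tanh x-\tanh y=\sinh(x-y)/(\cosh x\cosh y)$. Under \eqref{eq:W}, the operator $PH_0P$ becomes
\[
W\longmapsto\frac W2+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{W(\cdot+s)}{2\sinh(s/2)}\,ds .
\]
Since $\int_\R\sin(\lambda s)/(2\sinh(s/2))\,ds=\pi\tanh\pi\lambda$, this is the Fourier multiplier $\vartheta$. Both formulas follow from Plancherel's theorem.

\pf{Theorem \ref{thm:point}}

Take $t=0$ and $\lambda_q=\vartheta^{-1}(q)$. We must show that the infimum of $V(f,0)$ is asymptotic to $B/\log^2\sigma$, where
\[
B=\vartheta'(\lambda_q)^2\,\pi^2/4=\pi^4q^2(1-q)^2 .
\]

\emph{Lower bound on $V$.} Consider admissible densities with $L=\log\sigma\to\infty$ and $L^2v(0)\to\ell<\infty$. By Lemma \ref{lem:V} it is enough to show that $\ell\ge B$.

Since $F(0)=q$, we have $(\E X)^2\min(q,1-q)\le\sigma^2$. Thus $\|\hat\psi'\|^2=\E X^2\le C\sigma^2$. The function $\hat\psi$ is then continuous on $\R$ and vanishes at $\pm1$, so $|\hat\psi(\xi)|^2\le C\sigma^2(1-|\xi|)$. As $1-|\xi|\le2e^{-|u|}$,
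\begin{equation}\label{eq:tail}
\int_{|u|>y}|W(u)|^2\,du\le Ce^{2(L-y)} .
\end{equation}
Put $W_L(s)=\sqrt L\,e^{-i\lambda_qLs}W(Ls)$. By Lemma \ref{lem:diag},
\begin{equation}\label{eq:scaled}
L^2v(0)=\int L^2\big(\vartheta(\lambda_q+y/L)-q\big)^2|\hat W_L(y)|^2\,dy .
\end{equation}
Fix $Y>0$. Since $\vartheta$ is increasing, the weight in \eqref{eq:scaled} is at least $(\vartheta'(\lambda_q)Y/2)^2$ on $|y|\ge Y$ for all large $L$. So the densities $|\hat W_L|^2$ are tight. The densities $|W_L|^2$ are tight by \eqref{eq:tail}. A bounded family in $L^2$ with both properties is precompact \cite{Pego}.

Let $W_\infty$ be a subsequential limit. It has norm one and vanishes outside $[-1,1]$ by \eqref{eq:tail}. Fatou's lemma in \eqref{eq:scaled} shows that $W_\infty'\in L^2(\R)$ and $\ell\ge\vartheta'(\lambda_q)^2\|W_\infty'\|^2$. Wirtinger's inequality gives $\|W_\infty'\|^2\ge\pi^2/4$, so $\ell\ge B$.

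\medskip
\emph{Construction.} Now let $L$ be a large parameter and $R=\sqrt L$. Let $c_L(u)=\cos(\pi u/(2L))$ on $[-L,L]$ and zero elsewhere. Let $k$ be the probability density proportional to $\sech^{2R}(u/R)$, and put
\[
w=c_L\star k,\qquad W(u)=e^{i\lambda u}w(u)/\|w\| .
\]
Define $\psi$ by \eqref{eq:W}. It is real because $\hat\psi(-\xi)=\overline{\hat\psi(\xi)}$, and its spectrum is $[-1,1]$. Put $f=\psi^2\in\cC_2$.

From $e^{-|x|}\le\sech x\le2e^{-|x|}$ we get $k(u)\le4^Re^{-2|u|}$. Hence $\int e^{|u|}k\le2\cdot4^R$, and $\int|u|k=O(R)$ by Jensen's inequality. We have $\|c_L\|^2=L$ and $\|c_L'\|^2=\pi^2/(4L)$. It follows that $\|w-c_L\|\le\|c_L'\|\int|u|k=O(1)$, and so $\|w\|^2\sim L$.

Since $|\hat w|\le|\hat c_L|$, Lemma \ref{lem:diag} shows that $F(0)=\vartheta(\lambda)+O(1/L)$ uniformly in $\lambda$. As $F(0)$ is continuous in $\lambda$, we can choose $\lambda=\lambda_L\to\lambda_q$ with $F(0)=q$ exactly. A variance is at most the second moment about any point, so
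\begin{equation}\label{eq:upper}
L^2\|P(D_0\psi)\|^2\le\frac L{\|w\|^2}\int L^2\big(\vartheta(\lambda_L+y/L)-\vartheta(\lambda_L)\big)^2|\hat c_1(y)|^2\,dy\longrightarrow B
\end{equation}
by dominated convergence.

Next, $|k'|\le2k$ implies $|w'|\le2w$. Also $\hat\psi(\xi)\to0$ as $\xi\to\pm1$, and $du/d\xi=2\cosh^2(u/2)$. Young's inequality gives
\[
(\E X^2)^{1/2}=\|\hat\psi'\|\le C\,\frac{\|e^{|u|}w\|}{\|w\|}\le C\,\frac{\|e^{|u|}c_L\|}{\|w\|}\int e^{|u|}k\le e^{L+O(\sqrt L)} .
\]
With $L=\log\sigma-(\log\sigma)^{2/3}$, the density is therefore admissible for large $\sigma$. By Lemma \ref{lem:zeros} below, $\psi$ is a real outer factor of $f$ for large $L$. Then $V(f,0)=\|P(D_0\psi)\|^2$ by Lemma \ref{lem:V}, and \eqref{eq:upper} completes the proof.

\begin{lemma}\label{lem:zeros}
Let $w$ be as above, and let the real numbers $\lambda_L$ converge to $\lambda$. Put $a(\xi)=\cosh(u/2)e^{i\lambda_Lu}w(u)$, where $u=\log\frac{1+\xi}{1-\xi}$. For all large $L$, the function $\Psi_L(z)=\int_{-1}^1e^{iz\xi}a(\xi)\,d\xi$ has only real zeros.
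\end{lemma}

\pf{Lemma \ref{lem:zeros}}

The function $w$ is even and positive. It is log-concave, being a convolution of log-concave functions \cite{Pr}. Since $(\log k)''\ge-2/R$, the function $w(u)e^{u^2/R}$ is a mixture of log-convex functions and is itself log-convex. Thus
\begin{equation}\label{eq:logw}
-2\le(\log w)'\le0\ \text{ on }[0,\infty),\qquad-2/R\le(\log w)''\le0\ \text{ on }\R .
\end{equation}
We also have $|\cosh(x+iy)|\ge\cosh x\,|\cos y|$, and $\cos(4/R)^{-2R}$ is bounded for large $R$. So $w$ is analytic in $|\im u|<4$ and satisfies $|w(u)|\le Cw(\re u)$ there, uniformly in large $L$. Given any numbers $u_L\ge0$, \eqref{eq:logw} and Vitali's theorem provide a subsequence and an $\alpha\in[0,2]$ such that
\begin{equation}\label{eq:ratio}
w(u_L+u)/w(u_L)\longrightarrow e^{-\alpha u}\quad\text{locally uniformly in }|\im u|<4 .
\end{equation}
If $u_L=0$, then $\alpha=0$.

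Suppose that $\Psi_L$ has a nonreal zero $z_L$ along a sequence $L\to\infty$. Since $\Psi_L$ is real on $\R$, $\bar z_L$ is also a zero. After passing to a subsequence, there are two cases.

\medskip
\emph{Case 1: $z_L$ has a finite limit $z_0$.} By dominated convergence, $\Psi_L/w(0)$ converges locally uniformly to
\[
\Psi(z)=\int_{-1}^1e^{iz\xi}a_0(\xi)\,d\xi,\qquad a_0(\xi)=(1-\xi^2)^{-1/2}e^{i\lambda u}.
\]
So $\Psi(z_0)=0$, and $z_0\ne0$ because $\Psi(0)=\pi\sech\pi\lambda$. From $(1-\xi^2)a_0'=(\xi+2i\lambda)a_0$, an integration by parts gives
\[
z\Psi''+\Psi'+(z+2\lambda)\Psi=0 .
\]
This equation is regular at $z_0$, so the zero is simple. The function $y(s)=\Psi(z_0s)$ satisfies $(sy')'+(z_0^2s+2\lambda z_0)y=0$ and $y(1)=0$. Multiplying by $\bar y$ and integrating gives
\[
z_0^2\int_0^1s|y|^2\,ds+2\lambda z_0\int_0^1|y|^2\,ds-\int_0^1s|y'|^2\,ds=0 .
\]
This quadratic in $z_0$ has real coefficients and a nonnegative discriminant, so $z_0$ is real. Two distinct zeros $z_L$ and $\bar z_L$ then converge to a simple zero of $\Psi$, contrary to Hurwitz's theorem.

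\medskip
\emph{Case 2: $m=|z_L|\to\infty$.} Changing the sign of $\lambda_L$ replaces $\Psi_L(z)$ by $\Psi_L(-z)$, so we may assume $\re z_L\ge0$. The upper half-plane in $\xi$ corresponds to $0<\im u<\pi$. For each $L$, the function $a$ is analytic there and is bounded and continuous on the closure. Cauchy's theorem gives
\begin{equation}\label{eq:rays}
\Psi_L(z)=\frac iz\Big(e^{-iz}\,\overline{I(\bar z)}-e^{iz}I(z)\Big),\qquad I(z)=\int_0^\infty e^{-s}a(1+is/z)\,ds,
\end{equation}
for $\re z>0$. Here we have integrated along the rays $\pm1+is/z$ and used $a(-\bar\xi)=\overline{a(\xi)}$. By continuity, \eqref{eq:rays} also holds when $\re z=0$ and $z\ne0$.

Apply \eqref{eq:ratio} with $u_L=\log m$, and put $\beta=\frac12-\alpha+i\lambda$. We claim that
\begin{equation}\label{eq:J}
Q_L(\zeta):=\frac{I(m\zeta)}{m^{1/2+i\lambda_L}w(\log m)}\longrightarrow\tfrac12\,\Gamma(1-\beta)(2i\zeta)^\beta
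\end{equation}
uniformly on $\{\re\zeta\ge0,\ \frac12\le|\zeta|\le2\}$, with arguments taken in $[0,\pi]$.

At $\xi=1+is/(m\zeta)$ we have $u=\log m+\log(2i\zeta/s-1/m)$. For each $s>0$, the normalized integrand therefore tends to $\frac12e^{-s}(2i\zeta/s)^\beta$, uniformly in $\zeta$. To dominate it, let $d$ be the distance from $\xi$ to the nearer of $\pm1$. The distance to the other point is at least one. Hence $|\cosh(u/2)|=|1-\xi^2|^{-1/2}\le d^{-1/2}$ and $|\re u|\ge\log(1/d)$. By \eqref{eq:logw},
\[
w(\re u)/w(\log m)\le\max\{1,(md)^2\}.
\]
The normalized integrand is thus at most $Ce^{-s}\{(md)^{-1/2}+(md)^{3/2}\}$ in modulus, where
\[
\tfrac12\min\big\{s,\ \big|s-2m|\zeta|\big|\big\}\le md\le2s .
\]
The interval $|s-2m|\zeta||<1$ contributes $O(e^{-m})$. Elsewhere the integrand is at most $Ce^{-s}(s^{-1/2}+s^{3/2})$. This proves \eqref{eq:J}.

Put $\zeta_L=z_L/m$. Taking absolute values in \eqref{eq:rays} at the zero $z_L$ gives
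\[
2\im z_L=\log|Q_L(\zeta_L)|-\log|Q_L(\bar\zeta_L)| .
\]
The limit in \eqref{eq:J} does not vanish, so the right side is bounded. Hence $\zeta_L\to1$. Near $1$, Cauchy's estimates bound the gradients of $\log|Q_L|$ uniformly in $L$. Therefore $2|\im z_L|\le C|\im z_L|/m$, which forces $\im z_L=0$ for large $L$. This contradiction proves the lemma.

\pf{Theorem \ref{thm:bounded}}

For $r=\bar K(t-\cdot)-H_t$, Plancherel's theorem gives
\[
\|r\|^2=\frac1{2\pi}\int_{|s|>b}\frac{|1-\kappa(s)|^2}{s^2}\,ds\le\frac4{\pi b}.
\]
So $\int r^2f\le4\rho(f)/\pi$, and (i) is the triangle inequality in $L^2(f)$.

For (ii), take $t=0$, so that $v(0)\to0$. By Lemma \ref{lem:diag}, the densities $|\hat W|^2$ converge weakly to the point mass at $\lambda_q$. Fix $\varepsilon>0$ and write $W=W_1+W_2$, where $\hat W_1$ is the restriction of $\hat W$ to $|\lambda-\lambda_q|\le\varepsilon$. Then $\|W_1\|_\infty\le\sqrt{\varepsilon/\pi}$ and $\|W_2\|\to0$. Hence
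\[
(2\pi\|f\|_\infty)^{1/2}\le\|\hat\psi\|_1=\int\frac{|W(u)|}{\sqrt2\cosh(u/2)}\,du\le C\sqrt\varepsilon+o(1).
\]
Thus $\rho(f)\to0$, and the rest of (ii) follows from (i).

If (iii) were false, there would be densities and bounded flat-top estimators with $\var_f\bar K(t-X)\to0$ at the level $q$. By the statement following \eqref{eq:proj}, $V(f,t)\to0$. Part (ii) would then give $\var_f\bar K(t-X)\to q(1-q)$, a contradiction.

\bigskip
Theorems \ref{thm:cvm} and \ref{thm:mise} rest on the next lemma. The proof of its third part is the usual way of obtaining a fractional Hardy inequality, applied here to a pair of observations.

\begin{lemma}\label{lem:pair}
For $\chi,\chi_1,\chi_2\in\PW$,
\begin{align}
\int\gamma_\pm(\chi;t)\,dt&=\frac1{2\pi}\int_{-1}^1\frac{|\hat\chi(\xi)|^2}{1\mp\xi}\,d\xi,\label{eq:a}\\
\int\big(\gamma_+(\chi_1;t)|\chi_2(t)|^2+\gamma_+(\chi_2;t)|\chi_1(t)|^2\big)\,dt&\le\tfrac14\|\chi_1\|^2\|\chi_2\|^2,\label{eq:b}\\
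\int\big(\gamma_+(\chi_1;t)\|\chi_2\|^2+\gamma_+(\chi_2;t)\|\chi_1\|^2\big)\,dt&\le\tfrac12\iint|x-y|\,|\chi_1(x)\chi_2(y)|^2\,dx\,dy.\label{eq:c}
\end{align}
\end{lemma}

\pf{Lemma \ref{lem:pair}}

For $|\eta|>1$, Plancherel's theorem in $t$ applied to \eqref{eq:hilbert} gives
\[
\int|\widehat{H_t\chi}(\eta)|^2\,dt=\frac1{2\pi}\int\frac{|\hat\chi(\xi)|^2}{(\xi-\eta)^2}\,d\xi .
\]
Integration over $\pm\eta>1$ proves \eqref{eq:a}.

Let $\Phi(x,y)=\chi_1(x)\chi_2(y)$ and $Z=\frac12\sgn(y-x)\Phi$. Almost everywhere,
\[
Z=\big(H_y(x)-\tfrac12\big)\Phi=-\big(H_x(y)-\tfrac12\big)\Phi .
\]
Since $P_+\chi_j=0$, the left side of \eqref{eq:b} equals
\[
\iint_{\xi>1}|\hat Z(\xi,\eta)|^2\,d\xi\,d\eta+\iint_{\eta>1}|\hat Z(\xi,\eta)|^2\,d\xi\,d\eta .
\]
Multiplication by $\sgn(y-x)$ commutes with translations along the diagonal. So $\hat Z$, like $\hat\Phi$, vanishes where $\xi+\eta>2$, and in particular on the intersection of the two regions. The sum is therefore at most $\|Z\|^2=\|\Phi\|^2/4$. This proves \eqref{eq:b}.

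From $|x|=(2\pi)^{-1}\int|e^{irx}-1|^2r^{-2}\,dr$ we obtain
\[
\iint|x-y||\Phi|^2\,dx\,dy=\frac1{2\pi}\iiint\frac{|\hat\Phi(\xi+r,\eta-r)-\hat\Phi(\xi,\eta)|^2}{r^2}\,dr\,d\xi\,d\eta .
\]
Keep only the pairs of arguments of which exactly one lies in $(-\infty,1]^2$. A point $(\xi,\eta)$ of this quadrant is moved out of it when $r>1-\xi$ or $r<\eta-1$. Counting both orders gives the lower bound
\[
\frac1\pi\iint|\hat\Phi(\xi,\eta)|^2\Big(\frac1{1-\xi}+\frac1{1-\eta}\Big)\,d\xi\,d\eta .
\]
Together with \eqref{eq:a}, this proves \eqref{eq:c}.

\pf{Theorem \ref{thm:cvm}}

Write $M=\|f\|_\infty=2\rho(f)$ and
\[
\gamma(t)=\gamma_+(\psi;t)+\gamma_-(\psi;t)=\|(1-P)(H_t\psi)\|^2 .
\]
By Lemma \ref{lem:V}, $V\ge F(1-F)-\gamma$. Applying Lemma \ref{lem:pair} to each end of the band separately would lose a factor of two. We avoid this by dividing $\psi$ between the two ends.

Let $\theta(\xi)=\pi(1-\xi)/4$, $\hat\psi_+=\hat\psi\cos\theta$ and $\hat\psi_-=\hat\psi\sin\theta$. Then $\psi_+\pm i\psi_-=e^{\pm i\pi/4}\psi(\cdot\mp\pi/4)$, so
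\[
f^*:=|\psi_+|^2+|\psi_-|^2=\tfrac12\big(f(\cdot-\pi/4)+f(\cdot+\pi/4)\big).
\]
This is the density of $X^*=X\pm\pi/4$, with an independent fair sign. Put
\[
\gamma^*=\gamma_+(\psi_+;\cdot)+\gamma_-(\psi_-;\cdot),\qquad
\gamma^\circ=\gamma_+(\psi-\psi_+;\cdot)+\gamma_-(\psi-\psi_-;\cdot).
\]
Note that $\gamma_-(\psi_-;t)=\gamma_+(\overline{\psi_-};t)$. Sum \eqref{eq:b} and \eqref{eq:c} over the four ordered pairs from $\{\psi_+,\overline{\psi_-}\}$. With $X_1^*,X_2^*$ independent copies of $X^*$, this gives
\begin{equation}\label{eq:star}
\int\gamma^*f^*\,dt\le\frac18,\qquad\int\gamma^*\,dt\le\frac14\E|X_1^*-X_2^*| .
\end{equation}
We have $(1-\cos\theta)^2\le\sin^2\theta\le\pi(1-\xi)/4$ and $(1-\sin\theta)^2\le\cos^2\theta\le\pi(1+\xi)/4$. So \eqref{eq:a} yields
\begin{equation}\label{eq:rest}
\int\gamma^\circ\,dt\le\frac14,\qquad\int\gamma\,dt\le\int\gamma^*\,dt+\frac14 .
\end{equation}
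The triangle inequality gives $\sqrt\gamma\le\sqrt{\gamma^*}+\sqrt{\gamma^\circ}$ and $|\sqrt{\gamma(t)}-\sqrt{\gamma(s)}|\le|F(t)-F(s)|^{1/2}$. Since $f^*\le M$,
\[
\big(\E\gamma(X)\big)^{1/2}\le\big(\E\gamma(X^*)\big)^{1/2}+\frac{\sqrt{\pi M}}2
\le\frac1{\sqrt8}+\frac{1+\sqrt\pi}2\sqrt M\le\frac1{\sqrt8}+2\sqrt{\rho(f)} .
\]
This proves the inequality in the theorem. Since $\frac16-\frac18=\frac1{24}$, the limit is at most $4$.

Bernstein's inequality $\|f'\|_\infty\le2M$ gives $\int f^3\ge M^3/4$. By the last part of Lemma \ref{lem:V}, $\int V\,dF\ge M^3/16$. Using the first inequality for small $M$ and this one otherwise, we see that $\int V\,dF$ is bounded below by a positive absolute constant.

It remains to attain the limit. Let $\psi_\nu$ be the unit vector proportional to $J_\nu(|x|)/|x|^\nu$. We use three classical facts \cite{Wat}. Its transform is proportional to $(1-\xi^2)^{\nu-1/2}$ on $(-1,1)$. Its entire extension has only real zeros. Finally, uniformly in $0<\nu\le1$ and $x\ge1$,
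\begin{equation}\label{eq:asy}
\psi_\nu(x)=A_\nu x^{-1/2-\nu}\big(\cos(x-\alpha_\nu)+O(1/x)\big),\qquad\alpha_\nu=(2\nu+1)\pi/4,
\end{equation}
where $A_\nu$ is a normalizing constant. By the first two facts, $\psi_\nu$ is a real outer factor of the density \eqref{eq:bessel}. So $V=F(1-F)-\gamma$ for this density.

Let $\nu\downarrow0$. Then $A_\nu\to0$ and $\|f_\nu\|_\infty=O(A_\nu^2)$. For $t\ge1$, put $g(x)=A_\nu x^{-1/2-\nu}1_{\{x>t\}}$. Its total variation is at most $2A_\nu$, so $|\hat g(\xi)|\le CA_\nu/|\xi|$ and $\|g-Pg\|=O(A_\nu)$. By \eqref{eq:asy},
\[
\big\|(1-H_t)\psi_\nu-(Pg)\cos(\cdot-\alpha_\nu)\big\|=O(A_\nu)
\]
uniformly in $t\ge1$. Up to constant factors, the transform of $(Pg)\cos(\cdot-\alpha_\nu)$ consists of two nonoverlapping copies of $\widehat{Pg}$ centered at $\pm1$. Since $|\hat g|$ is even, exactly half of its squared norm lies outside $[-1,1]$. As $\gamma(t)=\|(1-P)((1-H_t)\psi_\nu)\|^2$, we get $\gamma(t)=\frac12(1-F(t))+O(A_\nu)$ for $t\ge1$. By symmetry, $\gamma(t)=\frac12F(t)+O(A_\nu)$ for $t\le-1$. The mass of $[-1,1]$ tends to zero, so
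\[
\int\gamma\,dF\longrightarrow\frac12\int_0^1\min(p,1-p)\,dp=\frac18 .
\]
Hence $\ARE_{\rm CvM}(f_\nu)\to4$ while $\rho(f_\nu)\to0$.

\pf{Theorem \ref{thm:mise}}

Write $\Delta=\Delta(f)$. Since $\E|X_1-X_2|=2\Delta$, we have $\E|X_1^*-X_2^*|\le2\Delta+\pi/4$. By \eqref{eq:star} and \eqref{eq:rest},
\[
\int\gamma\,dt\le\frac\Delta2+\frac\pi{16}+\frac14\le\frac\Delta2+\frac12 .
\]
This is the first inequality for $b=2$, and it shows that the limit is at most $2$.

By the Cauchy--Schwarz inequality, $\pi/8=\int\sqrt{F(1-F)}\,f\,dt\le(\Delta\int f^2)^{1/2}$. Lemma \ref{lem:V} gives $\int V\,dt\ge\frac14\int f^2$. With $y=b\Delta=2\Delta$, it follows that
\[
\frac1{\ARE_{\rm MISE}(f)}\ge\max\Big\{\frac12-\frac1y,\ \frac{\pi^2}{64y^2}\Big\}\ge\frac1{30}.
\]
The first term suffices for $y\ge15/7$ and the second for $y\le15/7$.

Finally, take $f=f_\nu$ with $\nu\downarrow1/2$. By \eqref{eq:a},
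\[
\int\gamma\,dt=\frac1\pi\,\frac{\int_{-1}^1(1-\xi^2)^{2\nu-2}\,d\xi}{\int_{-1}^1(1-\xi^2)^{2\nu-1}\,d\xi}
=\frac{2\nu-\frac12}{\pi(2\nu-1)}\sim\frac1{2\pi(2\nu-1)} .
\]
Since $f_{1/2}$ is the Fej\'er density, $A_\nu^2\to1/\pi$. Then \eqref{eq:asy} gives
\[
\Delta(f_\nu)\le\E|X|\sim\frac1{\pi(2\nu-1)} .
\]
For these densities $\int V\,dt=\Delta-\int\gamma\,dt$. Hence $\Delta(f_\nu)\ge\int\gamma\,dt\to\infty$ and $\liminf\ARE_{\rm MISE}(f_\nu)\ge2$, which completes the proof.

\end{document}
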